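\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Probability That a Log-Convex\\ Density Ratio Estimator Has No Kink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimator of a log-convex density ratio is piecewise log-linear. We ask how likely it is to have no kink when the $n$ observations come from the reference distribution itself. For Gaussian, gamma and other reference distributions with von Mises tails, each unbounded tail contributes a factor $n^{-\gamma_0 + o(1)}$ with a universal exponent $\gamma_0$. We determine this exponent exactly: $-2\gamma_0$ is the largest real zero of a distinguished solution of the delay Painlev\'e equation $\rho(\nu) \int_{\nu-1}^{\nu+1} \rho(s)\,ds = 2\nu$. Numerically, $\gamma_0 \approx 0.1585$. The same argument yields the persistence exponent of every critically damped or overdamped harmonic oscillator driven by white noise. To our knowledge, this exponent was previously known for only one damping ratio.
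\end{abstract}

\section{Introduction}

Let $X_1, \ldots, X_n$ be independent observations, and let $P_o$ be a given continuous distribution on the real line. D\"umbgen, M\"osching and Str\"ahl (2021) model departures from $P_o$ by a density ratio $e^\theta$ with convex $\theta$. They show that the maximum likelihood estimator $\hat\theta$ exists, is unique and is piecewise linear. They consider two situations, whose labels we retain. In both, the set where $c(\kappa) := \log \int e^{\kappa x} P_o(dx)$ is finite is an open interval containing $0$.

\paragraph{Setting 2A: Two tails.}
The support of $P_o$ is $\R$, and $\theta$ is an arbitrary convex function.

\paragraph{Setting 2B: One tail.}
The support of $P_o$ is $[0,\infty)$, and $\theta$ is convex on $\R$ and constant on $(-\infty,0]$.

\medskip

Let $M_n$ be the number of kinks of $\hat\theta$, and assume from now on that all $X_i$ have distribution $P_o$. Then $\{M_n = 0\}$ is the event that the estimator reports no spurious curvature. In Setting~2B it is also the event that the likelihood ratio statistic $\sum_i \hat\theta(X_i)$ equals zero. The appendix of D\"umbgen et al.\ (2021) contains simulated distributions of $M_n$, in which $\Pr(M_n = 0)$ decreases remarkably slowly. For $P_o = \chi_1^2$ it is $0.36$ at $n = 100$ and still $0.23$ at $n = 2000$. What law is behind these numbers?

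We show that it is a power law whose exponent does not depend on $P_o$, and we identify the exponent. It is the persistence exponent of the stationary Gaussian process with covariance $(1 + |t|/2) e^{-|t|/2}$, that is, the exponential decay rate of the probability that this process stays positive. The process is the position of a critically damped oscillator in white noise, also known as the Mat\'ern process of order $3/2$. Our main contribution is to express its exponent as a zero of a Painlev\'e-type function.

Shape-constrained estimation at a linear truth has been studied, for instance, by Chen and Wellner (2016), Bellec (2018) and Kim, Guntuboyina and Samworth (2018). Their results concern risk and limit distributions, and do not address rare events such as $\{M_n = 0\}$. The absorption problem for the noisy oscillator goes back to Wang and Uhlenbeck (1945), and the general persistence problem for Gaussian processes was studied by Slepian (1962). Bray, Majumdar and Schehr (2013) and Aurzada and Simon (2015) survey the few exponents that are known exactly. Among oscillators, the only solved case we know of has relaxation rates in the ratio $1:3$ (Wong, 1966). That process is a time change of integrated Brownian motion, whose exponent is $1/4$ (McKean, 1963; Sinai, 1992). The estimator $\hat\theta$ requires the ratio $1:1$, and we treat all ratios at once. A different Painlev\'e equation appears in the persistence problem for the covariance $\mathrm{sech}(t/2)$, which has a Pfaffian structure (Poplavskyi and Schehr, 2018; Dornic, 2018).

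Our method is to study where a weighted integral of Brownian motion with drift attains its minimum. Splitting a path at such a point is a classical device. It underlies Groeneboom's (1989) product formula for Chernoff's density and Bertoin's (1998) solution of the Burgers equation with Brownian data, which concerns the ratio $1:3$. The idea that a conservation law imposes an integrable equation on such minimizers appears in Menon and Srinivasan (2010). The factorization of gamma laws that we meet is of the kind studied by Bertoin and Yor (2001).

\paragraph{Outline of the paper.}
Section~\ref{sec:main} states the two theorems. Section~\ref{sec:min} describes the minimization problem that leads to the functional equation. In Section~\ref{sec:num} the exponent is evaluated numerically and compared with the published simulations. Section~\ref{sec:proofs} contains the proofs, except for some Gaussian estimates which are deferred to Appendix~\ref{sec:app}.

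\section{General considerations and main results}
\label{sec:main}

\subsection{The event of no kink}

Let $\hat P$ be the empirical distribution and $P_\kappa(dx) := e^{\kappa x - c(\kappa)} P_o(dx)$. The best fit without a kink is $P_{\hat\kappa}$. Here $c'(\hat\kappa)$ equals the sample mean in Setting~2A, and $\hat\kappa := 0$ in Setting~2B. By the optimality conditions in Section~3.3 of D\"umbgen et al.\ (2021),
\begin{equation}
\label{eq:nokink}
	M_n = 0 \quad\text{if and only if}\quad
	\int (x - \tau)^+ \, (P_{\hat\kappa} - \hat P)(dx) \ \ge \ 0
	\ \ \text{for all } \tau \text{ in the support of } P_o .
\end{equation}
We impose the classical von Mises condition on the distribution function $F_o$ of $P_o$.

\paragraph{Condition (V).}
For large $x$, $F_o$ has a positive, continuously differentiable density $p_o$, and $((1 - F_o)/p_o)'(x) \to 0$ as $x \to \infty$. In Setting~2A, the same holds for the distribution of $-X_1$.

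\begin{Example}
Gaussian and logistic distributions satisfy (V) in Setting~2A. All gamma distributions, including $\chi_1^2$, satisfy it in Setting~2B.
\end{Example}

\subsection{Persistence exponents}

Let $W$ be a standard Brownian motion. For $\alpha > -1/2$ put
\[
	Y_\alpha(u) \ := \ \int_0^u W(v) v^{\alpha - 1} \, dv, \qquad
	\pi_\alpha(T) \ := \ \Pr(Y_\alpha \ge 0 \text{ on } [1,T]) .
\]
The process $Y_\alpha$ is self-similar with index $\alpha + 1/2$.

\begin{Lemma}
\label{lem:gauss}
There is a number $\gamma_\alpha \in [0,\infty)$ with the following properties as $T \to \infty$.

\noindent{\bf(a)} $\pi_\alpha(T) = T^{-\gamma_\alpha + o(1)}$.

\noindent{\bf(b)} For any $C > 0$, \
$\Pr \bigl( Y_\alpha(u) \ge - C u^{\alpha + 1/2} / \log T \text{ for } 1 \le u \le T \bigr) = T^{-\gamma_\alpha + o(1)}$.

\noindent{\bf(c)} For any $\delta > 0$,
\[
	\Pr \Bigl( Y_\alpha \ge 0 \text{ on } [1/T,1], \ W(1/T) \ge 0, \
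		\sup_{0 < v \le 1} v^{-1/4} |W(v)| \le \delta \sqrt{\log T} \Bigr)
	\ = \ T^{-\gamma_\alpha + o(1)} .
\]

\noindent{\bf(d)} $\gamma_\alpha$ is non-decreasing in $\alpha$ and lies between $\gamma_0$ and $(1 + 2\alpha) \gamma_0$.
\end{Lemma}

\begin{Theorem}
\label{thm:mle}
Under Condition (V), as $n \to \infty$,
\[
	\Pr(M_n = 0) \ = \ \begin{cases}
		n^{-2\gamma_0 + o(1)} & \text{in Setting~2A}, \\
		n^{-\gamma_0 + o(1)} & \text{in Setting~2B}.
	\end{cases}
\]
\end{Theorem}

\begin{Remark}[Oscillators]
\label{rem:osc}
For $\lambda_1, \lambda_2 > 0$, the stationary solution of
\[
	S'' + (\lambda_1 + \lambda_2) S' + \lambda_1 \lambda_2 S \ = \ \text{white noise}
\]
has spectral density proportional to $(\omega^2 + \lambda_1^2)^{-1} (\omega^2 + \lambda_2^2)^{-1}$. The process $e^{-(\alpha + 1/2)t} Y_\alpha(e^t)$ is the case $\lambda_1 = 1/2$, $\lambda_2 = 1/2 + \alpha$. A linear change of time therefore gives
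\[
	\lim_{t \to \infty} - t^{-1} \log \Pr(S \ge 0 \text{ on } [0,t])
	\ = \ 2 \lambda_1 \gamma_\alpha ,
	\qquad \lambda_2/\lambda_1 = 1 + 2\alpha .
\]
Thus the values $\alpha \ge 0$ cover all critically damped and overdamped oscillators.
\end{Remark}

\subsection{Characterizing $\gamma_\alpha$}

Write $\Av_h f(\nu) := (2h)^{-1} \int_{\nu - h}^{\nu + h} f(s)\,ds$ for $h > 0$, and $\Av_0 f := f$. For a function $\rho$ let $\tilde\rho(\nu) := \nu/\rho(\nu)$.

\begin{Theorem}
\label{thm:exact}
Let $\alpha \ge 0$. There is exactly one differentiable function $\rho : (0,\infty) \to (0,\infty)$ such that $\rho'/\rho$ is the Laplace transform of a bounded function and
\begin{equation}
\label{eq:main}
	\Av_{\alpha + 1} \rho \ = \ \Av_\alpha \tilde\rho
	\qquad\text{on } (\alpha + 1, \infty) .
\end{equation}
This function extends analytically to $(-2\gamma_\alpha - 1, \infty)$, and its largest zero there is $-2\gamma_\alpha$.
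\end{Theorem}

The function $\rho$ can be obtained without any reference to probability. Write $\rho'/\rho(\nu) = \int_0^\infty e^{-\nu t} p(t)\,dt$, and for real $s, s'$ put
\[
	d(t) := e^{-st} p(t) - e^{-s't} (1 - p(t)), \qquad
	k(t) := \frac{1 - e^{-st}}{t} \, p(t) + \frac{1 - e^{-s't}}{t} \, (1 - p(t)) .
\]
Let $\langle \cdot \rangle$ denote the uniform average over $|s| \le \alpha + 1$ and $|s'| \le \alpha$, let $*$ be convolution on $[0,\infty)$, and set $\sigma(t) := \sinh(t)/t$ with $\sigma(0) := 1$. We shall see that $p$ is the unique bounded solution of the Volterra equation
\begin{equation}
\label{eq:volterra}
	\bigl( \sigma((\alpha+1)t) + \sigma(\alpha t) \bigr) \, p(t)
	\ = \ \sigma(\alpha t) - \sum_{j \ge 1} \frac{\langle d * k^{*j} \rangle(t)}{j!} ,
\end{equation}
and that $2\gamma_\alpha = \sup \{ z : \int_0^\infty e^{zt} p(t)\,dt < \infty \}$. We shall also see that $\rho(\nu) = \sqrt\nu + o(1)$ as $\nu \to \infty$.

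\begin{Example}[Critical damping]
For $\alpha = 0$, the case needed in Theorem~\ref{thm:mle}, equation \eqref{eq:main} and its derivative read
\begin{equation}
\label{eq:delay}
	\rho(\nu) \int_{\nu-1}^{\nu+1} \rho(s)\,ds \ = \ 2\nu ,
	\qquad
	\rho(\nu + 1) - \rho(\nu - 1) \ = \ \frac{2\rho(\nu) - 2\nu\rho'(\nu)}{\rho(\nu)^2} .
\end{equation}
The latter belongs to a family of delay equations of Painlev\'e type singled out by Halburd and Korhonen (2017).
\end{Example}

\begin{Example}[Ratio $1:2$]
For $\alpha = 1/2$, \eqref{eq:main} says that $\rho(\nu-1) + \rho(\nu) + \rho(\nu+1) - 3\tilde\rho(\nu)$ integrates to zero over every unit interval. This function is thus periodic, and it tends to $0$. Hence $\rho$ solves the discrete Painlev\'e~I equation
\[
	\rho(\nu) \bigl( \rho(\nu-1) + \rho(\nu) + \rho(\nu+1) \bigr) \ = \ 3\nu .
\]
\end{Example}

\begin{Example}[Integrated Brownian motion]
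\label{ex:ibm}
For $\alpha = 1$, consider $\rho(\nu) = \sqrt2 \, \Gamma(\nu/2 + 3/4)/\Gamma(\nu/2 + 1/4)$, for which $p(t) = 1/(2\cosh(t/2))$. From $\rho(\nu)\rho(\nu+1) = \nu + 1/2$ one finds that both sides of \eqref{eq:main} have derivative $2\nu\rho(\nu)/(4\nu^2 - 1)$. Both sides are $\sqrt\nu + o(1)$, so they coincide. The largest zero of $\rho$ is $-1/2$, and we recover the known value $\gamma_1 = 1/4$. By Lemma~\ref{lem:gauss}(d), $1/12 \le \gamma_0 \le 1/4$.
\end{Example}

\section{A randomized minimization problem}
\label{sec:min}

\subsection{The minimizer and its two factors}

Fix $\alpha \ge 0$. For $x \ge 0$ and $y > 0$ let
\[
	Z(u) \ := \ W(u) + yu - x, \qquad
	I(u) \ := \ \int_1^u Z(v) v^{\alpha - 1} \, dv ,
\]
and let $U = U(x,y)$ be the minimizer of $I$ on $(0,\infty)$. A minimizer exists almost surely. Indeed, $Z$ is positive for large $u$, and it is negative for small $u$ if $x > 0$. If $x = 0$, then $I - I(0+)$ takes negative values by Blumenthal's zero-one law. The minimizer is almost surely unique, because a continuous Gaussian process with non-degenerate increments does not attain its minimum twice (Kim and Pollard, 1990, Lemma~2.6). Clearly $Z(U) = 0$. Adding an increasing function to $I$ moves the minimizer to the left, so $U$ is non-decreasing in $x$ and non-increasing in $y$.

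Define
\[
	A \ := \ x/\sqrt U, \qquad B \ := \ y \sqrt U ,
\]
and let $Z^-$ and $Z^+$ be the restrictions of $s \mapsto Z(Us)/\sqrt U$ to $[0,1]$ and $[1,\infty)$. By Brownian scaling, the law of $(A,Z^-,B,Z^+)$ depends on $(x,y)$ only through $\xi := xy = AB$. For $\nu > 0$ we write $\Pr_\nu$ and $\Ex_\nu$ when $\xi$ is independent of $W$ with distribution $\mathrm{Gamma}(\nu,1)$.

\begin{Lemma}
\label{lem:split}
Under $\Pr_\nu$, the pairs $(A,Z^-)$ and $(B,Z^+)$ are independent.
\end{Lemma}

\subsection{Properties of the moments}

Put $U_0 := U(0,1)$ and
\begin{equation}
\label{eq:rho}
	R(\nu) \ := \ \Ex U_0^{\nu/2}, \qquad \rho(\nu) \ := \ R(\nu + 1)/R(\nu) .
\end{equation}
The next three lemmas show that this is the function in Theorem~\ref{thm:exact}.

\begin{Lemma}
\label{lem:laplace}
For $\nu > 0$, $R(\nu)$ is finite, and $\Ex_\nu B^s = R(\nu + s)/R(\nu)$ for $s > -\nu$. Moreover, $\rho'/\rho$ is the Laplace transform of a function $p$ with values in $[0,1]$.
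\end{Lemma}

\begin{Lemma}
\label{lem:equation}
The function \eqref{eq:rho} satisfies \eqref{eq:main}, and $\rho(\nu) = \sqrt\nu + o(1)$ as $\nu \to \infty$.
\end{Lemma}

\begin{Lemma}
\label{lem:small}
As $T \to \infty$, $\Pr(U_0 \le 1/T) = T^{-\gamma_\alpha + o(1)}$.
\end{Lemma}

\section{Numerical values and a comparison with simulations}
\label{sec:num}

For $\alpha = 0$, comparing powers of $\nu$ in \eqref{eq:delay} gives the formal expansion
\[
	\rho(\nu) \ \sim \ \sqrt\nu \, \Bigl( 1 + \frac{1}{48 \nu^2} - \frac{11}{4608 \nu^4} - \cdots \Bigr) .
\]
We evaluated this series near $\nu = 3.7$ and $\nu = 4.7$, truncating it around its smallest terms, and then applied the second equation in \eqref{eq:delay} four times to move to the left. The result is $\rho(-0.3) \approx 0.0252$ and $\rho'(-0.3) \approx 1.462$, with a zero near $-0.3170$. This and the analogous calculation for $\alpha = 1/2$ give
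\[
	\gamma_0 \ \approx \ 0.1585, \qquad \gamma_{1/2} \ \approx \ 0.216 .
\]
These decimals come without a certified error bound, and no proof relies on them.

Table~\ref{tab} compares Theorem~\ref{thm:mle} with the simulations of D\"umbgen et al.\ (2021). The rescaled probabilities vary little over a twentyfold range of $n$. The theorem does not claim that they converge, since the factor $n^{o(1)}$ may depend on $P_o$.

\begin{table}[h]
\[
	\begin{array}{llcccc}
	\hline
	 & n & 100 & 400 & 1000 & 2000 \\
	\hline
	\text{Setting 2A, } P_o = \mathcal{N}(0,1) & \Pr(M_n = 0) & 0.164 & 0.100 & 0.075 & 0.059 \\
	 & n^{2\gamma_0} \, \Pr(M_n = 0) & 0.71 & 0.67 & 0.67 & 0.66 \\
	\hline
	\text{Setting 2B, } P_o = \chi_1^2 & \Pr(M_n = 0) & 0.360 & 0.292 & 0.252 & 0.229 \\
	 & n^{\gamma_0} \, \Pr(M_n = 0) & 0.75 & 0.75 & 0.75 & 0.76 \\
	\hline
	\end{array}
\]
\caption{Monte Carlo estimates from Tables 3 and 4 of D\"umbgen et al.\ (2021), and their rescaled values.}
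\label{tab}
\end{table}

\section{Proofs}
\label{sec:proofs}

We use two standard facts about Brownian motion. First, events that are increasing in the path of $W$ are positively correlated (Pitt, 1982). Second, let $h(0) = 0$ and $\|h\|^2 := \int h'(v)^2\,dv < \infty$. Then the Cameron--Martin formula and H\"older's inequality give
\begin{equation}
\label{eq:CM}
	\Bigl| \sqrt{-\log \Pr(W + h \in E)} - \sqrt{-\log \Pr(W \in E)} \Bigr| \ \le \ \|h\|/\sqrt2
\end{equation}
for every set $E$ of positive Wiener measure. Combining \eqref{eq:CM} with strong approximation in persistence problems is a technique of Aurzada and Dereich (2013).

\begin{proof}[\bf Proof of Lemma~\ref{lem:split}]
Take $y = 1$ and $x = \xi$. Let $\Lambda(du)$ be the local time of $Z$ at $0$, normalized as an occupation density. Its support is the zero set of $Z$, a compact subset of $(0,\infty)$. Given $Z$, mark the points of a Poisson process with intensity $K u^{-1/2} \Lambda(du)$. If there is a mark, let $U_K$ be the first mark at which $I$ is minimal among all marks. Define $A_K, Z_K^-, B_K, Z_K^+$ with $U_K$ in place of $U$. As $K \to \infty$, the marks become dense in the zero set, so $U_K \to U$ in probability. Independence is preserved under weak limits. Hence it suffices to prove the claim for $U_K$, conditionally on the existence of a mark.

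Let $Z_u(s) := Z(us)/\sqrt u$. A mark at $u$ is selected precisely if no earlier mark $v$ has $I(v) \le I(u)$ and no later mark $v$ has $I(v) < I(u)$. Given $Z$, this has probability
\[
	\exp \Bigl( -K \int_0^u 1_{[I(v) \le I(u)]} \frac{\Lambda(dv)}{\sqrt v} \Bigr) \cdot
	\exp \Bigl( -K \int_u^\infty 1_{[I(v) < I(u)]} \frac{\Lambda(dv)}{\sqrt v} \Bigr) .
\]
The measure $v^{-1/2}\Lambda(dv)$ and the sign of $I(v) - I(u)$ are invariant under Brownian scaling. So the first factor is a functional of $Z_u$ on $[0,1]$, the second is a functional of $Z_u$ on $[1,\infty)$, and neither depends on $u$ in any other way.

For fixed $x$ and measurable $\Phi \ge 0$, the Palm formula for local time states that
\[
	\Ex \int \Phi(u,Z) \, \Lambda(du)
	\ = \ \int_0^\infty \Ex \bigl( \Phi(u,Z) \,\big|\, Z(u) = 0 \bigr) \,
		\phi \Bigl( \frac{x - u}{\sqrt u} \Bigr) \frac{du}{\sqrt u} ,
\]
where $\phi$ is the standard Gaussian density; see Fitzsimmons, Pitman and Yor (1993). Put $a := x/\sqrt u$ and $b := \sqrt u$. Given $Z(u) = 0$, the path $Z_u$ is a Brownian bridge from $-a$ to $0$, followed by an independent Brownian motion with drift $b$. For functionals $f, g \ge 0$, Mecke's formula for the marks now yields
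\[
	\Ex_\nu \bigl( f(A_K,Z_K^-) \, g(B_K,Z_K^+) \, 1_{[\text{a mark exists}]} \bigr)
	\ = \ \frac{K}{\Gamma(\nu)} \iint f_K(a) \, g_K(b) \, \phi(a - b) \, x^\nu e^{-x} \, \frac{dx}{x} \frac{du}{u} ,
\]
where $f_K$ is determined by $f$ and $K$, and $g_K$ by $g$ and $K$. Since $x = ab$,
\[
	\phi(a - b) \, x^\nu e^{-x} \, \frac{dx}{x} \frac{du}{u}
	\ = \ 2\sqrt{2\pi} \; a^{\nu-1} \phi(a) \, da \; b^{\nu-1} \phi(b) \, db .
\]
The double integral therefore factorizes.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:laplace}]
We have $d\Pr_\nu/d\Pr_1 = (AB)^{\nu-1}/\Gamma(\nu)$. By Lemma~\ref{lem:split},
\begin{equation}
\label{eq:tilt}
	\Ex_1 A^{\nu-1} \cdot \Ex_1 B^{\nu-1} = \Gamma(\nu), \qquad
	\Ex_\nu f(B) = \frac{\Ex_1 (f(B) B^{\nu-1})}{\Ex_1 B^{\nu-1}} ,
\end{equation}
and the second identity also holds for $A$. As $x \downarrow 0$, $U(x,1)$ decreases to $U_0$ by monotonicity and uniqueness. Hence the law of $B$ under $\Pr_\nu$ tends to that of $\sqrt{U_0} > 0$ as $\nu \downarrow 0$. Apply \eqref{eq:tilt} to continuous $f$ with compact support in $(0,\infty)$. It follows that $\Ex_1 B^{-1} < \infty$ and that $\sqrt{U_0}$ has law proportional to $b^{-1} \Pr_1(B \in db)$. Thus $R(\nu)$ is a constant multiple of $\Ex_1 B^{\nu-1}$, which proves the first assertion.

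Next let $\xi \sim \mathrm{Gamma}(\nu + \eps,1)$ and $\beta \sim \mathrm{Beta}(\nu,\eps)$, with $\xi, \beta, W$ independent. Then $\beta\xi \sim \mathrm{Gamma}(\nu,1)$. Define $A, B, Z^\pm$ from $(x,y) = (\xi,1)$. The ratio $\Delta := U(\beta\xi,1)/U(\xi,1)$ is at most $1$, so it is the minimizer over $s \in (0,1]$ of
\[
	\int_1^s \bigl( Z^-(v) + (1 - \beta) A \bigr) v^{\alpha-1} \, dv .
\]
By Lemma~\ref{lem:split}, $\Delta$ is independent of $B$. The product $\sqrt\Delta \, B$ has the law that $B$ has under $\Pr_\nu$. Therefore, for $s \ge 0$,
\[
	\Ex \Delta^{s/2} \ = \ \frac{R(\nu + s) \, R(\nu + \eps)}{R(\nu) \, R(\nu + \eps + s)} ,
	\qquad
	\lim_{\eps \downarrow 0} \frac{1 - \Ex \Delta^{s/2}}{\eps} \ = \ (\log R)'(\nu + s) - (\log R)'(\nu) .
\]
The function $s \mapsto 1 - \Ex \Delta^{s/2}$ is a Bernstein function, and this class is closed under pointwise limits (Schilling, Song and Vondra\v{c}ek, 2012, Chapter~3). Since $\nu > 0$ is arbitrary, $(\log R)''$ is completely monotone on $(0,\infty)$.

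The same argument applies to $A$ if we take $(x,y) = (1,\xi)$, so that $A = U^{-1/2}$. Now $U(1,\beta\xi)/U(1,\xi)$ is the minimizer over $s \ge 1$ of $\int_1^s (Z^+(v) - (1-\beta)Bv) v^{\alpha-1}\,dv$, so it is independent of $A$. In view of \eqref{eq:tilt}, $(\log \Gamma - \log R)''$ is completely monotone too.

The sum of these two completely monotone functions is $(\log\Gamma)''$, the Laplace transform of $t/(1 - e^{-t})$. By uniqueness in Bernstein's theorem, $(\log R)''$ is the Laplace transform of $t\,p(t)/(1 - e^{-t})$ for some $p$ with $0 \le p \le 1$. Integration over $[\nu,\nu+1]$ gives $\rho'/\rho(\nu) = \int_0^\infty e^{-\nu t} p(t)\,dt$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:equation}]
For $y = 1$ and $x > 0$, $U$ lies between the first zero $U_-$ and the last zero $U_+$ of $Z$. The variables $U_-$ and $1/U_+$ have inverse Gaussian laws. In particular,
\[
	\Ex U_- = \mathrm{Var}\, U_- = x, \quad \Ex U_-^{-1} = x^{-1} + x^{-2}, \quad
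	\Ex U_+ = x + 1, \quad \Ex U_+^j = O((1+x)^j) \ \text{ for } j \ge 1 .
\]
Since $\rho(\nu) = \Ex_\nu \sqrt U$, the inequalities of H\"older and Jensen give
\[
	\frac{\nu^{3/2}}{(\nu^2 + 2\nu)^{1/2}} \ = \ \frac{(\Ex_\nu U_-)^{3/2}}{(\Ex_\nu U_-^2)^{1/2}}
	\ \le \ \rho(\nu) \ \le \ \sqrt{\nu + 1} .
\]
Hence both $\rho(\nu)$ and $\tilde\rho(\nu)$ equal $\sqrt\nu + o(1)$.

Let $\psi(u) := u^\alpha/\alpha$ if $\alpha > 0$, and $\psi(u) := \log u$ if $\alpha = 0$. For $x,y > 0$ put
\[
	J(x,y) \ := \ \Ex \min_{u > 0} \Bigl( Y_\alpha(u) + y \, \frac{u^{\alpha+1}}{\alpha+1} - x \psi(u) \Bigr),
	\qquad \mu(x) := J(x,1) .
\]
The minimum is integrable, because $\inf_u (Y_\alpha(u) + \eps u^{\alpha+1})$ is integrable for every $\eps > 0$. It is concave in $(x,y)$ and almost surely attained only at $U(x,y)$. By the envelope theorem and monotone convergence of difference quotients,
\[
	\partial_x J \ = \ - \Ex \psi(U), \qquad \partial_y J \ = \ \Ex U^{\alpha+1}/(\alpha+1) .
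\]
Brownian scaling gives $J(x,y) = y^{-2\alpha-1} \mu(xy) + 1_{[\alpha = 0]} \, 2x \log y$. Differentiating with respect to $y$ at $y = 1$, we obtain
\begin{equation}
\label{eq:conservation}
	\frac{\Ex U(x,1)^{\alpha+1}}{\alpha+1} \ = \ x \mu'(x) - (2\alpha + 1)\mu(x) + 1_{[\alpha=0]} \, 2x .
\end{equation}
By the moment bounds above, $\mu'$ grows at most logarithmically at $0$ and polynomially at $\infty$. For $\nu > 1$, integration by parts thus gives $(\Ex_\nu - \Ex_{\nu-1}) \mu(\xi) = \Ex_\nu \mu'(\xi)$. Also $\Ex_\nu (\xi f(\xi)) = \nu \, \Ex_{\nu+1} f(\xi)$. Put $\Psi(\nu) := \Ex_\nu \psi(B^2) = -\Ex_\nu \mu'(\xi)$. Setting $x = \xi$ in \eqref{eq:conservation} and applying $\Ex_\nu - \Ex_{\nu-1}$ leads to
\[
	\frac{1}{\alpha+1} \Bigl( \frac{R(\nu + 2\alpha + 2)}{R(\nu)} - \frac{R(\nu + 2\alpha + 1)}{R(\nu-1)} \Bigr)
	\ = \ (\nu + 2\alpha) \Psi(\nu) - \nu \Psi(\nu+1) + 2 \cdot 1_{[\alpha=0]} .
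\]
By Lemma~\ref{lem:laplace}, $\Psi(\nu) = R(\nu + 2\alpha)/(\alpha R(\nu))$ if $\alpha > 0$, and $\Psi(\nu) = 2(\log R)'(\nu)$ if $\alpha = 0$. After multiplication by $R(\nu)/R(\nu + 2\alpha + 1)$, the last display becomes
\begin{equation}
\label{eq:diff}
	\frac{\rho(\nu + 2\alpha + 1) - \rho(\nu - 1)}{\alpha + 1}
	\ = \ \begin{cases}
		\bigl( \tilde\rho(\nu + 2\alpha) - \tilde\rho(\nu) \bigr)/\alpha & \text{if } \alpha > 0, \\
		2\tilde\rho'(\nu) & \text{if } \alpha = 0 .
	\end{cases}
\end{equation}
This says that $\Av_{\alpha+1}\rho - \Av_\alpha\tilde\rho$ has derivative zero at $\nu + \alpha$. The difference tends to $0$ at infinity, so it vanishes identically.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:small}]
The point $U_0$ minimizes $Y^+(u) := Y_\alpha(u) + u^{\alpha+1}/(\alpha+1)$, and $Y^+(0) = 0$. By positive correlation and scaling,
\[
	\Pr(U_0 \le 1/T) \ \ge \ \pi_\alpha(T) \, \Pr(Y^+ > 0 \text{ on } [1,\infty)) ,
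\]
and the last factor is a positive constant.

Conversely, $Y_\alpha \ge -T^{-\alpha-1/2} \log T$ on $[0,1/T]$, except with a probability that decays faster than any power of $T$. If in addition $U_0 \le 1/T$, then $Y^+$ obeys this lower bound everywhere. With $r := (\log T)^4$ we conclude that
\[
	u^{-\alpha-1/2} Y_\alpha(u) \ \ge \ -(uT)^{-\alpha-1/2} \log T - \sqrt u \ \ge \ -2/\log T
	\quad\text{for } r/T \le u \le 1/r .
\]
Lemma~\ref{lem:gauss}(b) and scaling give the upper bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
Existence follows from Lemmas~\ref{lem:laplace} and \ref{lem:equation}.

For uniqueness, let $\rho$ be any solution, and let $\rho'/\rho$ be the Laplace transform $\mathcal{L}p$ of a bounded function $p$. Then $\tilde\rho'/\tilde\rho = \mathcal{L}(1 - p)$. With $d$ and $k$ as in \eqref{eq:volterra}, for large $\nu$,
\[
	\frac{\rho(\nu+s)\,\tilde\rho(\nu+s')}{\rho(\nu)\,\tilde\rho(\nu)} = e^{\mathcal{L}k(\nu)},
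	\qquad
	\frac{\rho'}{\rho}(\nu+s) - \frac{\tilde\rho'}{\tilde\rho}(\nu+s') = \mathcal{L}d(\nu) .
\]
Equation \eqref{eq:main} and its derivative imply $\Av_{\alpha+1}\rho' \cdot \Av_\alpha\tilde\rho = \Av_{\alpha+1}\rho \cdot \Av_\alpha\tilde\rho'$. This means that $\langle \mathcal{L}d \cdot e^{\mathcal{L}k} \rangle = 0$. Expanding the exponential and inverting the Laplace transform gives \eqref{eq:volterra}.

Let $p_1, p_2$ be two bounded solutions of \eqref{eq:volterra}. On an interval $[0,T]$, the corresponding functions $d_i, k_i$ are bounded by a constant $C$, and $|d_1 - d_2|$ and $|k_1 - k_2|$ are at most $C|p_1 - p_2|$. Replacing one factor at a time shows that
\[
	|d_1 * k_1^{*j} - d_2 * k_2^{*j}|(t) \ \le \ (j+1) \, C^{j+1} T^{j-1} \int_0^t |p_1 - p_2| .
\]
Since $\sigma \ge 1$, Gronwall's lemma gives $p_1 = p_2$ almost everywhere. Thus $\rho$ is determined up to a positive factor, and \eqref{eq:main} fixes this factor.

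It remains to locate the zero. By Lemma~\ref{lem:small}, $R(\nu)$ is finite for $\nu > -2\gamma_\alpha$ and infinite for $\nu < -2\gamma_\alpha$. Hence $\rho$ is positive and analytic on $(-2\gamma_\alpha,\infty)$, and $\tilde\rho$ is analytic there. Solving \eqref{eq:diff} for $\rho(\nu-1)$ continues $\rho$ analytically to $(-2\gamma_\alpha - 1,\infty)$. If $\rho(-2\gamma_\alpha)$ were nonzero, then $R(\nu) = R(\nu+1)/\rho(\nu)$ would be analytic at $-2\gamma_\alpha$. This contradicts Landau's theorem that the Laplace transform of a positive measure is singular at its abscissa of convergence (Widder, 1941, Chapter~II, Theorem~5b). So $\rho(-2\gamma_\alpha) = 0$. The same theorem shows that $\mathcal{L}p = \rho'/\rho$ has abscissa of convergence $-2\gamma_\alpha$, as claimed after \eqref{eq:volterra}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:mle}]
Let $q$ be the number of tails, so $q = 2$ in Setting~2A and $q = 1$ in Setting~2B. Throughout, $n$ is large, and constants $C$ do not depend on $n$.

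\medskip\noindent
\textsl{Step 1: Transformation to $(0,1)$.}
Let $Q$ be the inverse of $1 - F_o$, and let $m := -dQ$, a measure on $(0,1)$. The variables $V_i := 1 - F_o(X_i)$ are uniform. Put $N(v) := \#\{i : V_i \le v\}$, $\omega(v) := \min(v,1-v)$ and
\[
	\G(v) := \frac{nv - N(v)}{\sqrt n}, \qquad
	\D(v) := \sqrt n \, \bigl( P_{\hat\kappa}((Q(v),\infty)) - v \bigr), \qquad
	H(u) := \int_0^u (\G + \D) \, dm .
\]
By \eqref{eq:nokink}, $M_n = 0$ if and only if $H \ge 0$ on $(0,1)$. Since $P_o$ has exponential moments, $\int \omega^{1/4}\,dm < \infty$.

In Setting~2B we have $\D = 0$. In Setting~2A we have $H(1) = 0$, and $\zeta := \int \G\,dm$ is $\sqrt n$ times the difference between the true mean and the sample mean. For small $|\kappa|$, the $L^4(P_o)$-norm of $dP_\kappa/dP_o - 1$ is $O(|\kappa|)$. Since $c''(0) > 0$, H\"older's inequality yields
\begin{equation}
\label{eq:D}
	|\D| \ \le \ C |\zeta| \, \omega^{3/4} \quad\text{whenever } |\zeta| \le \log n .
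\end{equation}

By Koml\'os, Major and Tusn\'ady (1975), we may assume that with probability at least $1 - n^{-2}$,
\begin{equation}
\label{eq:KMT}
	\sup_{v} \bigl| \G(v) - W(v) + vW(1) \bigr| \ \le \ C \log n/\sqrt n .
\end{equation}
The processes $W$ and $W^*(v) := W(1) - W(1-v)$ are independent Brownian motions on $[0,1/2]$. The \textsl{mirror image} of a statement is obtained by replacing $V_i$, $\G(v)$, $\D(v)$ and $W$ with $1 - V_i$, $-\G(1-v)$, $-\D(1-v)$ and $W^*$, and by reflecting $m$. In Setting~2A, the mirror image of $H(u)$ is $H(1-u)$, because $H(1) = 0$.

Near $0$ we have $m(dv) = \ell(v)\,dv/v$ with $\ell := ((1-F_o)/p_o) \circ Q$. Condition (V) says that $v\ell'(v)/\ell(v) \to 0$. Fix $\eps \in (0,1/4)$. For a sufficiently small $u_o \in (0,1/4)$, the function $v^\eps \ell(v)$ increases and $v^{-\eps}\ell(v)$ decreases on $(0,u_o]$. In Setting~2A we require the mirror image of this as well. If all integrals $\int_0^u f$ with $u \le u_o$ are nonnegative, they remain so when $f$ is multiplied by a nonnegative non-increasing function, provided the product is integrable. Applying this twice to $f := \G + \D$ shows that, when $|\zeta| \le \log n$ or $\D = 0$,
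\begin{equation}
\label{eq:sandwich}
	\int_0^u f(v) v^{\eps-1} dv \ge 0 \ \ \forall u \le u_o
	\quad\Longrightarrow\quad H \ge 0 \text{ on } (0,u_o]
	\quad\Longrightarrow\quad \int_0^u f(v) v^{-\eps-1} dv \ge 0 \ \ \forall u \le u_o .
\end{equation}
Finally put $r := \lceil (\log n)^8 \rceil$ and $t := r/n$. Since $\gamma_{\pm\eps} \le \gamma_1 = 1/4$, events of probability $O(n^{-2})$ will be negligible.

\medskip\noindent
\textsl{Step 2: Upper bound.}
Outside an event of probability $O(n^{-2})$, \eqref{eq:KMT} holds, and $|\zeta|$, $|W(1)|$ and $n^{1/2-\eps}|Y_{-\eps}(1/n)|$ are at most $\log n$. Suppose that $M_n = 0$ in addition. In the last integral of \eqref{eq:sandwich}, use $\G(v) \le \sqrt n\,v$ for $v \le 1/n$, use \eqref{eq:KMT} for $v > 1/n$, and bound $\D$ by \eqref{eq:D}. For $r/n \le u \le 1/r$ this gives
\[
	Y_{-\eps}(u) \ \ge \ -C \log n \, \bigl( n^{\eps - 1/2} + u^{3/4 - \eps} \bigr)
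	\ \ge \ -2C u^{1/2-\eps}/\log n .
\]
In Setting~2A the mirror image holds too, and the two events are independent. By Lemma~\ref{lem:gauss}(b) and scaling,
\begin{equation}
\label{eq:upper}
	\Pr(M_n = 0) \ \le \ n^{-q\gamma_{-\eps} + o(1)} .
\end{equation}

\medskip\noindent
\textsl{Step 3: A Gaussian event with a margin.}
Let $g(v) := \omega(v)^{3/4} (v_o - v)$. In Setting~2A choose $v_o \in (0,1)$ such that $\int g\,dm = 0$, and in Setting~2B take $v_o := 1$. After decreasing $u_o$ if necessary, there is a constant $c_o > 0$ such that
\[
	g(v) \ge c_o v^{3/4} \ \text{ for } v \le u_o, \qquad
	\int_0^u g\,dm \ge c_o \ \text{ for } u \in \mathcal{I} .
\]
Here $\mathcal{I} := [u_o,1-u_o]$ in Setting~2A and $\mathcal{I} := [u_o,1]$ in Setting~2B. In Setting~2A we may also assume that $-g(1-v) \ge c_o v^{3/4}$ for $v \le u_o$. Let $g_n(v) := t^{-1/2} \min(\omega(v),t)(1 - 2v)$. Both $g$ and $g_n$ vanish at $0$ and $1$, and $\|g\| + \|g_n\| = O(1)$.

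Fix small numbers $\delta > 0$ and $\eta \in (0,c_o/4)$, and put $s_n := \delta\sqrt{\log n}$. Let $E$ be the set of paths $W$ such that
\[
	Y_\eps \ge 0 \text{ on } [t,1/2], \qquad W(t) \ge 0, \qquad
	|W(v)| \le \eta s_n v^{1/4} \text{ on } [0,1/2] ,
\]
and such that the mirror images of these conditions hold. In Setting~2B, the mirror image of the first condition is omitted. By Lemma~\ref{lem:gauss}(c) and independence, $\Pr(W \in E) \ge n^{-q\gamma_\eps + o(1)}$. By \eqref{eq:CM},
\[
	\Pr(W - s_n g - g_n \in E) \ \ge \ n^{-q\gamma_\eps - C\delta + o(1)} ,
\]
with $C$ depending only on $g$. On this event, $|W(1)| \le 2\eta s_n$. If \eqref{eq:KMT} holds as well, then the sample has the following properties:
\begin{align*}
	\text{(i)} & \quad |\G - s_n g| \le 4\eta s_n \omega^{1/4} \ \text{ on } [t,1-t], \\
	\text{(ii)} & \quad N(t) \le r - 2, \ \text{ and its mirror image}, \\
	\text{(iii)} & \quad \int_0^u \bigl( \G(v) - \tfrac12 c_o s_n v^{3/4} \bigr) v^{\eps-1}\,dv \ge 0
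		\ \text{ for } t \le u \le u_o, \ \text{ and its mirror image in Setting 2A}.
\end{align*}
Indeed, the error in \eqref{eq:KMT} is $o(\sqrt t)$ and $|g_n| \le \sqrt t$, which gives (i). Next, $\G(t) \ge (1 - o(1))\sqrt t$, so $r - N(t) \ge \sqrt r/2$, which gives (ii). For (iii), note that $s_n g(v) - vW(1) \ge \frac12 c_o s_n v^{3/4}$ on $(0,u_o]$. Moreover, $g_n(v) \ge \sqrt t\,v/(2u)$ for $v \le u$. So the integral of $g_n(v) v^{\eps-1}$ over $(0,u]$ is at least $\sqrt t\,u^\eps/4$, which exceeds the integrated error from \eqref{eq:KMT}.

Let $E_1$ be the event that the sample satisfies (i)--(iii). We have shown that $\Pr(E_1) \ge n^{-q\gamma_\eps - C\delta + o(1)}$.

\medskip\noindent
\textsl{Step 4: The extreme observations.}
Let $E_2$ be the event that $N(v) \le (1 - 1/r)nv$ for all $v \le t$, together with its mirror image. Condition on the sets of indices with $V_i \le t$ and with $V_i \ge 1 - t$, and on the values of all other $V_i$. For the extreme indices, the variables $\omega(V_i)$ are then independent and uniform on $[0,t]$. Properties (i) and (ii) do not depend on these variables, while (iii) and $E_2$ are increasing in them.

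By Daniels (1945), the counting function of $j$ independent uniform points on $[0,1]$ stays below the line $v \mapsto zv$ with probability $1 - j/z$, for $z \ge j$. We apply this with $z = r - 1$ and $j \le r - 2$. Under (ii), the conditional probability of $E_2$ is thus at least $r^{-2}$. Increasing events of independent variables are positively correlated (Harris, 1960), so
\[
	\Pr(E_1 \cap E_2) \ \ge \ r^{-2} \, \Pr(E_1) \ \ge \ n^{-q\gamma_\eps - C\delta + o(1)} .
\]

It remains to show that $E_1 \cap E_2$ implies $M_n = 0$ if $\eta$ is small enough. On $E_2$,
\[
	\sqrt n\,v/r \ \le \ \G(v) \ \le \ \sqrt n\,v \quad\text{for } v \le t ,
\]
and the mirror image holds. So (i) extends to all of $(0,1)$. In Setting~2A this gives $|\zeta| \le C\eta s_n$. By \eqref{eq:D}, in both settings $|\D| \le C\eta s_n \omega^{3/4}$, and therefore $H \ge (c_o - C\eta)s_n$ on $\mathcal{I}$. These constants do not depend on $\eta$, and we choose $\eta$ with $C\eta \le c_o/2$. Then $H > 0$ on $\mathcal{I}$.

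We now verify the first condition in \eqref{eq:sandwich}. For $u \in [t,u_o]$ it follows from (iii) and the bound on $\D$. For $u \le t$ it holds because $f \ge 0$ on $(0,t]$. Indeed, if $v \le 1/n$, then $N(v) = 0$ and $f(v) = \sqrt n\,P_{\hat\kappa}((Q(v),\infty))$. If $1/n < v \le t$, then $|\D(v)| \le C s_n n^{1/4} v \le \sqrt n\,v/r \le \G(v)$. Hence $H \ge 0$ on $(0,u_o]$. In Setting~2A, the mirror image of this argument covers $[1-u_o,1)$. So $M_n = 0$.

Letting $\delta \downarrow 0$ gives $\Pr(M_n = 0) \ge n^{-q\gamma_\eps + o(1)}$. By Lemma~\ref{lem:gauss}(d), $\gamma_{\pm\eps} \to \gamma_0$ as $\eps \downarrow 0$. Together with \eqref{eq:upper}, this proves the theorem.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 236--251.
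\item Aurzada, F. and Simon, T. (2015). Persistence probabilities and exponents. In \emph{L\'evy Matters V}, 183--224. Springer.
\item Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Ann. Statist.} 46, 745--780.
\item Bertoin, J. (1998). The inviscid Burgers equation with Brownian initial velocity. \emph{Comm. Math. Phys.} 193, 397--406.
\item Bertoin, J. and Yor, M. (2001). On subordinators, self-similar Markov processes and some factorizations of the exponential variable. \emph{Electron. Commun. Probab.} 6, 95--106.
\item Bray, A. J., Majumdar, S. N. and Schehr, G. (2013). Persistence and first-passage properties in nonequilibrium systems. \emph{Adv. Phys.} 62, 225--361.
\item Chen, Y. and Wellner, J. A. (2016). On convex least squares estimation when the truth is linear. \emph{Electron. J. Stat.} 10, 171--209.
\item Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. London A} 183, 405--435.
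\item Dornic, I. (2018). Universal Painlev\'e VI probability distribution in Pfaffian persistence and Gaussian first-passage problems with a sech-kernel. Preprint.
\item D\"umbgen, L., M\"osching, A. and Str\"ahl, C. (2021). Active set algorithms for estimating shape-constrained density ratios. \emph{Comput. Statist. Data Anal.} 163, 107300. Sections and tables are cited from arXiv:1808.09340.
\item Fitzsimmons, P., Pitman, J. and Yor, M. (1993). Markovian bridges: construction, Palm interpretation, and splicing. In \emph{Seminar on Stochastic Processes 1992}, 101--134. Birkh\"auser.
\item Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} 81, 79--109.
\item Halburd, R. and Korhonen, R. (2017). Growth of meromorphic solutions of delay differential equations. \emph{Proc. Amer. Math. Soc.} 145, 2513--2526.
\item Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.
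\item Kim, A. K. H., Guntuboyina, A. and Samworth, R. J. (2018). Adaptation in log-concave density estimation. \emph{Ann. Statist.} 46, 2279--2306.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
\item McKean, H. P. (1963). A winding problem for a resonator driven by a white noise. \emph{J. Math. Kyoto Univ.} 2, 227--235.
\item Menon, G. and Srinivasan, R. (2010). Kinetic theory and Lax equations for shock clustering and Burgers turbulence. \emph{J. Stat. Phys.} 140, 1195--1223.
\item Pitt, L. D. (1982). Positively correlated normal variables are associated. \emph{Ann. Probab.} 10, 496--499.
\item Poplavskyi, M. and Schehr, G. (2018). Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. \emph{Phys. Rev. Lett.} 121, 150601.
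\item Schilling, R. L., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions}, 2nd ed. De Gruyter.
\item Sinai, Ya. G. (1992). Distribution of some functionals of the integral of a random walk. \emph{Theoret. Math. Phys.} 90, 219--241.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.
\item Wang, M. C. and Uhlenbeck, G. E. (1945). On the theory of the Brownian motion II. \emph{Rev. Modern Phys.} 17, 323--342.
\item Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\item Wong, E. (1966). Some results concerning the zero-crossings of Gaussian noise. \emph{SIAM J. Appl. Math.} 14, 1246--1254.
\end{list}

\appendix
\section{Technical details}
\label{sec:app}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gauss}]
Call an event negligible if its probability decays faster than any power of $T$.

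(a) The function $\pi_\alpha$ is positive and non-increasing. Positive correlation and scaling give $\pi_\alpha(TT') \ge \pi_\alpha(T)\pi_\alpha(T')$. Fekete's lemma shows that $-\log \pi_\alpha(T)/\log T$ has a finite limit $\gamma_\alpha$.

(b) The lower bound follows from (a). For the upper bound, let $h(v) := C(\alpha+1)\min(v,\sqrt v)/\log T$ on $[0,T]$. Then $\|h\|^2 = O(1/\log T)$. For $u \ge 1$ and $v \le u$ we have $\min(v,\sqrt v) \ge v/\sqrt u$. So adding $h$ to $W$ increases $Y_\alpha(u)$ by at least $Cu^{\alpha+1/2}/\log T$. Now apply \eqref{eq:CM}.

(c) The upper bound follows from (a). The first two conditions hold together with probability at least $\pi_\alpha(T)/2$, by positive correlation. Write $|W|_* := \sup_{v \le 1} v^{-1/4}|W(v)|$, a random variable with Gaussian tails. For $\eta \in (0,1)$ let $t := T^{-\eta}$, and split $W = W_1 + W_2$ with $W_1(v) := W(\min(v,t))$. Then $|W_1|_*$ is distributed as $t^{1/4}|W|_*$, so $\{|W_1|_* > 1\}$ is negligible. The variable $|W_2|_*$ is stochastically smaller than $|W|_*$ and independent of $Y_\alpha$ on $[0,t]$. Hence, up to a negligible event, the probability that the first condition holds and the third fails is at most
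\[
	\pi_\alpha(T^{1-\eta}) \, \Pr \bigl( |W|_* > \delta\sqrt{\log T} - 1 \bigr)
	\ \le \ T^{-(1-\eta)\gamma_\alpha - c_*\delta^2 + o(1)} ,
\]
with an absolute constant $c_* > 0$. This is $o(\pi_\alpha(T))$ if $\eta\gamma_\alpha < c_*\delta^2$.

(d) For $\alpha' < \alpha$ and $u \ge 1$, integration by parts gives
\[
	Y_{\alpha'}(u) \ = \ Y_{\alpha'}(1) - Y_\alpha(1) + u^{\alpha'-\alpha} Y_\alpha(u)
		+ (\alpha - \alpha') \int_1^u v^{\alpha'-\alpha-1} Y_\alpha(v) \, dv .
\]
Outside a negligible event, $Y_\alpha \ge 0$ on $[1,T]$ therefore implies $Y_{\alpha'} \ge -\log T$ on $[1,T]$. We apply (b) to $Y_{\alpha'}$ on the range of $u \le T$ with $u^{\alpha'+1/2} \ge (\log T)^2$. This gives $\gamma_{\alpha'} \le \gamma_\alpha$.

Now let $e(\lambda_1,\lambda_2)$ be the limit in Remark~\ref{rem:osc}. It is homogeneous of degree one, and it is symmetric because the spectral density is. We have just shown that it is non-decreasing in $\lambda_2$, so it is non-decreasing in both arguments. Consequently $\gamma_\alpha = e(1/2,1/2+\alpha)$ lies between $e(1/2,1/2) = \gamma_0$ and $e(1/2+\alpha,1/2+\alpha) = (1+2\alpha)\gamma_0$.
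\end{proof}

\end{document}
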